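# Ordered planting: from noisy XOR to satisfiable $K$-SAT for $K\ge 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a planted $K$-SAT formula of large density can look random and still have a solution with an empty whitening core. We introduce *ordered planting*, in which the last variable of each clause is held in reserve. It turns random $(K-1)$-SAT into random $K$-SAT, and with high probability it turns a nearly satisfiable formula with moderate degrees into an exactly satisfiable one. Assume that noisy 3-XOR with linearly many equations is hard to distinguish from random at every constant noise rate. Then, for every $K\ge4$ and every constant density, one can generate formulas that no polynomial-time algorithm tells from random ones, together with a solution whose core is empty. Without any assumption, we show that a refutation algorithm for random 4-SAT at constant density yields a randomized algorithm refuting even the near-satisfiability of random 3-SAT at large constant density. For $K=3$ the answer to our question is negative: at large density, every solution of a random-looking formula has a core containing most variables.

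## 1. Motivation

An instance of random $K$-SAT has $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses, each made of $K$ distinct random variables with random negations. For $\alpha>2^K\ln2$ it is unsatisfiable with high probability (w.h.p.) as $N\to\infty$. Satisfiable benchmarks at such densities are obtained by planting a solution and trying to hide it.

Krzakala, Mézard and Zdeborová [18], following [7, 16], studied plantings in which a clause is weighted by the number of variables that satisfy it. They used the cavity method to locate a hard region. For 3-SAT at large density, this region consists of planted XOR formulas with a small nonlinear perturbation, close to the benchmarks of [14]. They also used quiet planting to exhibit solutions with a non-trivial whitening core. Taken together, these findings raise two questions.

- **Must a well-hidden solution have a whitening core?** In their hard 3-SAT instances of large density, a typical variable is the only support of many clauses. More generally, cores are often regarded as a source of hardness.
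- **Can the hardness be derived from that of noisy XOR?** The lower bounds for statistical algorithms [12] and for sum-of-squares [17] apply to noiseless XOR as well, which Gaussian elimination solves. They therefore cannot exclude an algorithm that exploits exact satisfiability. Noise defeats elimination, but it also makes the planted configuration violate linearly many clauses.

The questions are linked, because a solution without a core has room to absorb noise. We prove the following. The noisy XOR hypothesis is stated in Section 2.

- For every $K\ge4$ and every constant $\alpha$, we generate a formula and, w.h.p., a solution with an empty core. Under the noisy XOR hypothesis, no polynomial-time algorithm distinguishes the formula from random $K$-SAT (Theorem 5). The noise rate used is constant in $N$, but exponentially small in $\alpha$.
- Feige [11] formulated two hypotheses on the hardness of refutation, one for satisfiable formulas and a weaker one for nearly satisfiable formulas. Against randomized algorithms or circuits, the weaker one for 3-SAT implies the stronger one for 4-SAT (Theorem 6).
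- For $K\ge6$, noise of order $1/\alpha$ suffices to obtain random-looking satisfiable formulas. For large $K$, hardness at any one noise rate below $1/2$ reaches densities exponentially above the satisfiability threshold (Theorem 7).
- For $K=3$ and large $\alpha$, every solution of a random-looking formula has a large core, however the formula was generated (Theorem 8).

## 2. Reweighting with violated clauses

We use the planted ensemble of [18] with one more parameter, $\lambda_0$. Draw a uniform configuration $\sigma\in\{0,1\}^N$. Each clause $a$ receives a uniform set $\partial a$ of $K$ variables. Its negations are chosen so that each pattern with $r$ true literals under $\sigma$ has probability $\lambda_r$. Write

$$p(r)=\binom Kr\lambda_r,\qquad g(x)=\sum_{r=0}^Kp(r)x^r .$$

If $\lambda_0>0$, then w.h.p. $\sigma$ is not a solution.

The *whitening* of a solution [19] marks variables one at a time. A variable may be marked if every clause in which it is the only satisfying variable contains another variable that is already marked. The variables that can never be marked form the *core*. Each of them is thus the only satisfying variable of some clause lying inside the core.

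Two ensembles are *indistinguishable* if, for every randomized polynomial-time algorithm, the two acceptance probabilities differ by $o(1)$. An ensemble of formulas is *pseudorandom* if it is indistinguishable from random $K$-SAT of the same density. This is the computational form of quiet planting [6].

A random 3-XOR system consists of equations $s_i\oplus s_j\oplus s_l=b$ on independent uniform triples, with uniform bits $b$. In the planted system with noise $\eta$, each $b$ is instead $\sigma_i\oplus\sigma_j\oplus\sigma_l$, flipped independently with probability $\eta$.

**Hypothesis $X(\eta)$.** *For every constant $\Delta$, the planted and random systems with $\lceil\Delta N\rceil$ equations are indistinguishable.*

The *noisy XOR hypothesis* says that $X(\eta)$ holds for every constant $\eta\in(0,1/2)$. It is the linear-density form of the sparse parity-with-noise assumption, which goes back to Alekhnovich [2].

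An equation becomes a clause in the usual way: choose uniformly one of the four assignments that violate it, and forbid that assignment. The random system becomes random 3-SAT. The planted system becomes the reweighted ensemble with $\lambda_1=\lambda_3=(1-\eta)/4$ and $\lambda_0=\lambda_2=\eta/4$, whose generating function is

$$g_1(x)=\tfrac18\left[(1+x)^3-(1-2\eta)(1-x)^3\right].\tag{1}$$

Several relations between these problems were known before. Algorithms for noisy XOR give algorithms for SAT [3, 11, 12]; we need the opposite direction. Bresler and Harbuzova [8] reduce noisy XOR problems to one another. Applebaum, Ishai and Kushilevitz [5] remove the noise from Alekhnovich's assumption by building a local pseudorandom generator, but the resulting constraints are structured and do not imitate random $K$-SAT. One may also assume hardness of a nonlinear planted predicate in the manner of Goldreich [13], but then exact satisfiability is already part of the assumption. Finally, Ahmadi et al. [1] let the law of the negations depend on the variables of the clause, as we shall. They do so to plant several solutions, and they obtain lower bounds for statistical algorithms. We know of no earlier reduction from constant-noise XOR to the exact refutation of random $K$-SAT, for any fixed $K$.

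## 3. Repairing a reweighted planted configuration

We first see how much noise reweighting alone can absorb. We need a standard fact about $M$ uniform $K$-sets, for $K\ge3$:

$$\text{if } e^2\alpha y^{K-2}<1,\text{ then w.h.p. no set of } s \text{ variables, } 1\le s\le yN, \text{ contains } s \text{ clauses.}\tag{2}$$

Indeed, the probability of failure for a given $s$ is at most

$$\binom Ns\binom Ms(s/N)^{Ks}\le\left[e^2\alpha(s/N)^{K-2}\right]^s,$$

and the sum over $s$ tends to zero by dominated convergence. We also use the familiar observation [21] that a family of clauses is satisfiable if each can be given a variable of its own.

**Proposition 1.** *Fix $K\ge3$, $\alpha$ and $\lambda$. Suppose that some $x\in(0,1)$ satisfies*

$$K\alpha\,g(x)<x\qquad\text{and}\qquad e^2\alpha\,(x/K)^{K-2}<1.\tag{3}$$

*Then w.h.p. the planted formula is satisfiable, and a solution is found from $\sigma$ in polynomial time.*

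*Proof.* Let $T_a$ be the set of variables that satisfy $a$ under $\sigma$. Examine the variables one at a time, and call $a$ *selected* once all of $T_a$ has been examined. Violated clauses are selected from the start. At each step, examine a new variable of a selected clause if there is one, and otherwise the smallest unexamined variable.

Condition on the sizes $|T_a|$. Given the past, the unexamined parts of the sets $T_a$ are independent uniform subsets of the unexamined variables. The selection times therefore have the same joint law as for a fixed order of examination. After $s=\lfloor xN\rfloor$ steps, the number of selected clauses is thus binomial, with $M$ trials and success probability

$$\sum_rp(r)\binom sr\Big/\binom Nr\le g(x).$$

By (3), this number is w.h.p. smaller than $s/K$. The selected clauses then contain fewer than $s$ variables, so at some earlier step they contained no unexamined variable.

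Stop at the first such step. The selected clauses lie inside the examined set, and every other clause has a satisfying variable outside it. By (2) with $y=x/K$ and Hall's theorem, the selected clauses can be given distinct variables. Set each of these variables to satisfy its clause, and keep $\sigma$ elsewhere. ∎

This cannot treat the hard region of 4-SAT. A "magic" reweighting in the sense of [18] has $\mathbb E r=2$, and $\operatorname{Var}r=1+3c$, where $c$ is the correlation between two literals. The hard region lies below the spinodal density $1/(12c^2)$, so $\operatorname{Var}r\ge1/2$ when $\alpha\ge3$. Evaluating $\mathbb E[(r-2)(4-r)]$ in two ways gives

$$8p(0)+3p(1)=p(3)+\operatorname{Var}r\ge\tfrac12 .$$

Hence $g(x)\ge x/16$, and (3) fails for $\alpha\ge4$.

A constant fraction of the clauses must therefore have at most one satisfying variable. We remain free to decide *which* variable that is.

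## 4. Ordered planting

### 4.1 One literal in reserve

Number the variables $1,\dots,N$, and let $F$ be any formula. Its *lift* $F^+$ is defined as follows.

1. For each clause $a$, draw independently a uniform variable $t(a)$ and a uniform negation.
2. If $t(a)$ is larger than every variable of $a$, append this literal to $a$ and keep the resulting clause $a^+$.
3. Otherwise discard $a$.

If $\sigma$ satisfies $F$, the largest variable of a lifted clause is never its only support. The variables can then be whitened in decreasing order, at any density. This resembles the wave that starts from a seed in spatial coupling [10]. Here, as we shall see, the order leaves no trace on the law of a random formula.

Let $d(v)$ be the number of clauses of $F$ containing $v$. Call $F$ *$D$-moderate* if $N^{-1}\sum_vd(v)^4\le D^4$. This implies

$$\sum_vd(v)\le DN,\qquad\sum_vd(v)^2\le D^2N,\qquad\max_vd(v)\le DN^{1/4}.\tag{4}$$

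**Theorem 2.** *Fix $D\ge1$. Let $F$ be any $D$-moderate formula, and let $\sigma$ violate at most $e^{-18D}N$ of its clauses. With probability $1-O(N^{-1/2})$, the lift $F^+$ is satisfiable and a solution is found from $\sigma$ in polynomial time.*

Only the lift is random in this statement. Throughout this section, implied constants depend only on $D$.

### 4.2 The repair

The repair is a rearrangement in the spirit of [20], directed towards larger variables. Choose one variable from each clause violated by $\sigma$, and let $S$ be the set of these *seeds*. Start with $B=S$, and process each variable $u$ of $B$ once, as follows.

For every clause $a$ of $F$ that contains $u$ and is not yet active, declare $a$ *active*, put $u(a)=u$, and reveal $t(a)$. If $a$ is kept, add $t(a)$ to $B$.

When the process ends, let $H$ be the multigraph on $B$ with one edge $\{u(a),t(a)\}$ for each active kept clause. Note that $u(a)<t(a)$.

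Suppose that no component of $H$ has more edges than vertices. Each component is then a tree or has one cycle, so the edges can be given distinct endpoints. Set each of these endpoints to satisfy the corresponding clause $a^+$, and keep $\sigma$ elsewhere. Call the result $\tau$.

An inactive clause of $F$ has no variable in $B$. It contains no seed, so $\sigma$ satisfies it, and so does $\tau$. Therefore $\tau$ satisfies $F^+$. It remains to prove the property of $H$.

### 4.3 The size of the repair

Put $\delta=2De^{-8D}<1$, and let $\mathcal A$ be the event that at most $\delta N$ clauses become active.

**Lemma 3.** $\mathbb P(\mathcal A)=1-O(1/N)$.

*Proof.* Consider the following branching process. A particle of type $u$ draws a uniform variable $t$, and if $t>u$ it has $d(t)$ children of type $t$. Start with $d(u)$ particles of type $u$ for each seed $u$.

Identify a clause $a$, when it becomes active, with one of the particles created when $u(a)$ first entered $B$, and let that particle draw $t(a)$. This coupling shows that the total population dominates the number of active clauses.

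Let $\mu_u$ and $V_u$ be the mean and variance of the progeny of a particle of type $u$, itself included. Conditioning on its draw gives

$$\mu_u=1+\sum_{t>u}\frac{d(t)}N\mu_t,\qquad V_u\le\sum_{t>u}\frac{d(t)V_t+d(t)^2\mu_t^2}{N}.$$

Hence $\mu_u=\prod_{t>u}(1+d(t)/N)\le e^D$. Downward induction on $u$ then gives $V_u\le D^2e^{2D}\mu_u$.

By Cauchy–Schwarz, there are at most $De^{-9D}N$ initial particles. The population thus has mean at most $\delta N/2$ and variance $O(N)$. Chebyshev's inequality completes the proof. ∎

### 4.4 Cycles in the repair

We count paths with extra edges, as in the bicycle argument of Chvátal and Reed [9]. A *chord* of a path is an edge, not in the path, that joins two of its vertices.

**Lemma 4.** *For $j=1,2$, let $X_j$ be the number of paths in $H$ with $j$ distinct specified chords. Then $\mathbb E[X_j\mathbf 1_{\mathcal A}]=O(N^{1-3j/4})$.*

*Proof.* A *pattern* consists of distinct variables $v_0,\dots,v_\ell$ with $\ell\ge1$, of $j$ pairs among them serving as chords, and of distinct clauses of $F$ assigned to these $\ell+j$ edges. The clause $a$ assigned to an edge must contain its lower end, and $t(a)$ is required to be its upper end.

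Call a vertex a *valley* if it is smaller than all its neighbours on the path, and a *peak* if it is larger than all of them. Put $\theta(v)=1$ for seeds and $\theta(v)=\delta$ otherwise.

*The probability of one pattern.* The required values $t(a)$ occur with probability $N^{-\ell-j}$. Condition on them. Let $U$ be the set of valleys that are neither seeds nor upper ends of chords. If the pattern occurs in $H$, each vertex of $U$ equals $t(b)$ for an active clause $b$ outside the pattern.

The values $t(b)$ of such clauses, listed in order of activation, are independent and uniform; complete the list with dummy draws if necessary. On $\mathcal A$, the first $\lfloor\delta N\rfloor$ values must cover $U$. This has probability at most $\delta^{|U|}$. At most $j$ valleys are upper ends of chords, so

$$\mathbb P(\text{the pattern occurs, and }\mathcal A)\le(\delta N)^{-j}\,N^{-\ell}\prod_{\text{valleys }v}\theta(v).\tag{5}$$

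*The sum over paths.* Consider the sum over all sequences of distinct variables

$$\Sigma=\sum_{\ell\ge1}\ \sum_{v_0,\dots,v_\ell}2^{\ell+1}N^{-\ell}\prod_{i=1}^{\ell}d\big(\min(v_{i-1},v_i)\big)\prod_{\text{valleys }v}\theta(v).$$

Take out one factor $N$, and give each vertex a factor $2/N$. A peak has no other factor, so summing over its position gives at most $2$. A valley gives at most $2\beta$, where

$$\beta=\frac1N\sum_v\theta(v)d(v)^2\le\delta D^2+\sqrt{|S|/N}\,D^2\le3D^3e^{-8D}.$$

Between a valley and an adjacent peak the path is monotone. Such a run is determined by its ends and the *set* of its interior vertices. Summing over this set gives at most

$$\prod_v\big(1+2d(v)/N\big)\le e^{2D}.$$

A path with $h\ge1$ valleys has at most $h+1$ peaks and at most $2h$ runs. Valleys and peaks alternate, which leaves at most four arrangements. Since $4\beta e^{4D}\le12D^3e^{-4D}<1/2$ for $D\ge1$, we get

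$$\Sigma\le N\sum_{h\ge1}4\cdot2^{h+1}(2\beta)^he^{4Dh}\le8N.\tag{6}$$

*The chords.* By (4), a chord and its clause can be chosen in at most $(\ell+1)^2DN^{1/4}$ ways. Moreover $(\ell+1)^4=O(2^{\ell+1})$. Combining this with (5) and (6) gives

$$\mathbb E[X_j\mathbf 1_{\mathcal A}]=O(N^{-3j/4}\,\Sigma)=O(N^{1-3j/4}).\qquad∎$$

*Proof of Theorem 2.* A component with more edges than vertices contains a path with two chords. To see this, delete leaves repeatedly and take a longest path in what remains. Each end of the path carries a chord. If the two chords coincide, they close a cycle, which by maximality passes through all remaining vertices. The excess of edges then provides a second chord.

By Lemmas 3 and 4, such a component exists with probability $O(N^{-1/2})$. Otherwise the repair of Section 4.2 succeeds. ∎

## 5. Results obtained from the repair

Fix $K\ge4$ and $\alpha>0$, and put

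$$m=\lceil2K\alpha N\rceil,\qquad D=2K^2\alpha+2.$$

For a formula $F$ with $m$ clauses of length $K-1$, let $G(F)$ consist of the first $M$ clauses of $F^+$. If fewer than $M$ are kept, let $G(F)$ be a fixed satisfiable formula.

Suppose that the variable sets of $F$ are independent and uniform. Then two facts hold.

**(a)** Each $K$-set splits in exactly one way into a $(K-1)$-set and a larger variable. A clause is therefore kept with probability $(N-K+1)/(KN)$, and a kept clause has a uniform variable set. Up to an exponentially small error in total variation, the variable sets of $G(F)$ are independent and uniform. If $F$ is random $(K-1)$-SAT, then $G(F)$ is random $K$-SAT up to the same error.

**(b)** W.h.p. $F$ is $D$-moderate. Indeed, by Chebyshev's inequality $N^{-1}\sum_v d(v)^4$ converges in probability to the fourth moment of a Poisson variable of mean $\nu=2K(K-1)\alpha$. This moment is $\nu^4+6\nu^3+7\nu^2+\nu<(\nu+2)^4$.

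### 5.1 Hidden solutions with trivial whitening

The generator works as follows. Draw $\sigma$ and $m$ planted 3-XOR equations with noise $\eta$. Convert the equations to clauses, and pad each clause with $K-4$ uniform literals on further distinct variables. Call the result $F$. Output $G=G(F)$, together with $\tau$ if the repair succeeds.

**Theorem 5.** *Fix $K\ge4$, $\alpha>0$ and $0<\eta\le e^{-19D}$.*

1. *W.h.p. $\tau$ is a solution of $G$, and its whitening core is empty.*
2. *If $X(\eta)$ holds, $G$ is pseudorandom. If moreover random $K$-SAT is w.h.p. unsatisfiable at density $\alpha$, then every polynomial-time algorithm solves $G$ with probability $o(1)$.*

*Proof.* We begin with part 2. The map from the equations to $G$ does not use $\sigma$. By (a), it sends the random system to random $K$-SAT. A distinguisher for $G$ would therefore contradict $X(\eta)$. Where random formulas are unsatisfiable, a solver is a distinguisher.

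For part 1, the configuration $\sigma$ violates each clause of $F$ independently with probability at most $\eta/4$. W.h.p. it thus violates fewer than $e^{-18D}N$ clauses. By (b) and Theorem 2, the repair succeeds w.h.p.

Let $C$ be the core of $\tau$ in $G$. For each $v\in C$, choose a clause $a_v^+$ inside $C$ in which $v$ is the only satisfying variable. These clauses are distinct. By (a) and (2), it suffices to prove that $|C|=o(N)$ w.h.p.

Let $Y$ be the set of vertices whose component in $H$ contains a cycle. Each of them starts a path with a chord: walk to the cycle and then around it. Lemmas 3 and 4 give $|Y|\le N^{1/2}$ w.h.p.

If $v=t(a_v)$, then $\tau$ violates $a_v$. In that case $a_v$ is active and $v\in B$. If $v\ne t(a_v)$ and $v\in B$, then $a_v$ is active because it contains $v$. So every $v\in C\cap B$ provides its own edge of $H$, with both ends in $C\cap B$.

These edges form a graph on $C\cap B$ with as many edges as vertices. No component has an excess of edges, so every component has a cycle. Hence $C\cap B\subseteq Y$.

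Now start from any $v\in C$ and iterate $v\mapsto t(a_v)$. The sequence stays in $C$ and increases until it reaches a fixed point, which lies in $Y$. Put $L=\lceil\ln\ln N\rceil$. There are two cases.

- *The sequence increases at least $L$ times.* Then $v$ starts a chain $v_0<\dots<v_L$ in which each $v_i$ with $i\geq1$ is the variable appended to a clause of $F$ containing $v_{i-1}$. Given a moderate $F$, the expected number of such chains is at most
$$N\sum_{v_0<\dots<v_{L-1}}\ \prod_{i<L}\frac{d(v_i)}N\le\frac{ND^L}{L!}=o(N).$$
- *It increases fewer than $L$ times.* Then $v$ is within distance $L$ of $Y$ in $G$. W.h.p. all degrees of $G$ are at most $\ln N$, so there are at most $N^{1/2}(K\ln N)^{L+1}=o(N)$ such variables.

Thus $|C|=o(N)$ w.h.p., as required. ∎

### 5.2 Exact refutation is robust

A *refuter* at density $\alpha$ is a randomized polynomial-time algorithm with two properties, for all large $N$. It accepts a random formula with probability at least $1/2$, and it accepts each satisfiable formula with probability at most $2^{-N}$. It is *$\varepsilon$-robust* if the second bound holds for every formula in which some assignment violates at most a fraction $\varepsilon$ of the clauses.

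Feige's Hypothesis 1 denies the existence of error-free refuters for 3-SAT at any constant density. His Hypothesis 2 denies only the existence of robust ones [11].

**Theorem 6.** *Let $K\ge4$, and suppose that random $K$-SAT has a refuter at some constant density $\alpha$. Put $\varepsilon=e^{-18D}/(8D)$. Then random $(K-1)$-SAT has an $\varepsilon$-robust refuter at every sufficiently large constant density. The same task is also performed, with no false acceptance, by circuits of polynomial size.*

*Proof.* Split the input into $J$ blocks of $m$ clauses, ignoring a remainder of fewer than $m$. For each $D$-moderate block $F$, run the given refuter on $N^2$ independent samples of $G(F)$. The block *passes* if at least one eighth of these runs accept. Accept the input if at least $J/4$ blocks pass.

Suppose that some assignment violates at most a fraction $\varepsilon$ of the input. Since $m\le DN$, it violates at most $2\varepsilon JDN$ clauses. Fewer than $J/4$ blocks then contain more than $e^{-18D}N$ violated clauses. On any other moderate block, Theorem 2 shows that a run accepts with probability $o(1)$, uniformly. The input is therefore accepted with probability $e^{-\Omega(N^2)}$.

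For a random block, (a) shows that a run accepts with mean probability at least $1/2-o(1)$. With probability at least $1/3-o(1)$, the block is thus moderate and its conditional acceptance probability is at least $1/4$. Such a block passes w.h.p. The blocks are independent, so for large $J$ a random input is accepted with probability at least $2/3$.

Finally, there are only $e^{O(N\ln N)}$ inputs. With probability $1-o(1)$, the random bits therefore cause no false acceptance on any input. Some such choice accepts at least half of the random formulas, and fixing it gives the circuit. ∎

A robust refuter is in particular a refuter. So exact refutation is hard at all constant densities for some clause length if and only if robust refutation is hard at all constant densities for some clause length. For $K=4$ the theorem has a concrete meaning: an analogue of Gaussian elimination that refuted random 4-SAT would also refute nearly satisfiable 3-SAT.

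### 5.3 How much noise can be tolerated

The noise in Theorem 5 is exponentially small in $\alpha$. For longer clauses, Proposition 1 allows much more.

**Theorem 7.** *Assume $X(\eta)$. In each of the following cases, there is a pseudorandom reweighted ensemble, with $\lambda_0>0$, whose formulas can be generated in polynomial time and w.h.p. together with a solution.*

1. *$K\ge6$, $\alpha\ge1$ and $\eta=1/(5K\alpha)$.*
2. *$\eta\in(0,1/2)$ is arbitrary, $1<\rho<(2\eta)^{-1/3}$, $K\ge K_0(\eta,\rho)$ and $\alpha\le(2\rho)^K$.*

*Proof.* Form each clause as the disjunction of $q=\lfloor K/3\rfloor$ clauses obtained from fresh equations and of $K-3q$ uniform literals. Discard it if a variable is repeated. W.h.p., $2M$ attempts give at least $M$ clauses, and we keep the first $M$.

The random system yields random $K$-SAT, so the planted system yields a pseudorandom ensemble. This is the reweighted ensemble with

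$$g(x)=g_1(x)^q\left(\frac{1+x}2\right)^{K-3q}\le g_1(x)^q .$$

It remains to check (3).

In case 1, take $x=\eta$. By (1), $g_1(x)\le\eta+x$, so $K\alpha g(x)\le4K\alpha\eta^2<x$. Also $e^2\alpha(x/K)^{K-2}\le e^2/(5K^2)<1$.

In case 2, we have $8\rho^3g_1(0)=2\eta\rho^3<1$. Fix $x\in(0,1)$ with $8\rho^3g_1(x)<1$. Then $K\alpha g(x)\le K(2\rho)^2\,[8\rho^3g_1(x)]^q$. This bound and $e^2(2\rho)^K(x/K)^{K-2}$ both tend to zero as $K\to\infty$. ∎

### 5.4 Non-trivial whitening is unavoidable in 3-SAT

The restriction $K\ge4$ in Theorem 5 cannot be removed. The proof combines Feige's 3-XOR principle [11] with a discrepancy bound. Hsieh, Mohanty and Xu [15] used such ingredients to certify that solutions form clusters; here they certify a core.

**Theorem 8.** *Fix $\alpha>3456^2$. There is a polynomial-time test, passed w.h.p. by random 3-SAT of density $\alpha$, such that for large $N$ every solution of every formula that passes has a core of at least $(1-216/\sqrt\alpha)N$ variables. In particular, this conclusion holds w.h.p. in every pseudorandom 3-SAT ensemble of that density.*

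*Proof.* Let $\langle\cdot\rangle$ denote the average over a clause of the formula and a uniform ordering $(l_1,l_2,l_3)$ of its literals. For a function $f$ on the $2N$ literals, let $\bar f$ be its mean. Put $\kappa=6/\sqrt\alpha$. The test will certify that

$$|\langle f(l_1)h(l_2)\rangle-\bar f\,\bar h|\le\kappa\qquad\text{for all } f,h \text{ with values in }[-1,1].\tag{7}$$

The maximum of this bilinear form is attained at $\pm1$-valued functions, of which there are $16^N$ pairs. For a random formula, Hoeffding's inequality bounds the probability of a deviation $3/\sqrt\alpha$ by $O(e^{-9N/2})$ for each pair. The maximum is thus w.h.p. at most $3/\sqrt\alpha+o(1)$. By Grothendieck's inequality, semidefinite programming gives an upper bound on such a maximum within a factor $1.8$ [4]. The test accepts when this bound is at most $\kappa$.

Now take any solution of a formula satisfying (7). Let $y_i=+1$ if $l_i$ is true and $y_i=-1$ otherwise. Let $I$ indicate that exactly two literals are true, and let $Q$ indicate that only $l_1$ is true. On the seven satisfying patterns,

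$$I=\tfrac12(y_1+y_2+y_3-y_1y_2-y_1y_3-y_2y_3),\qquad Q\ge\tfrac14(1+y_1-y_2-y_3)-\tfrac12I .$$

By (7), $\langle I\rangle\le3\kappa$.

Let $W$ be the marked set at some stage of the whitening, with $|W|=sN$, and let $w_i$ indicate that the variable of $l_i$ is in $W$. Over all literals, $w$ has mean $s$, while $y$ and $wy$ have mean zero. Therefore

$$\langle w_1Q\rangle\ge\tfrac14(s-4\kappa)-\tfrac32\kappa .$$

On the other hand, a clause whose only satisfying variable is marked contains a second marked variable. Therefore

$$\langle w_1Q\rangle\le\langle w_1w_2\rangle+\langle w_1w_3\rangle\le2s^2+2\kappa .$$

Together these give $s/4-2s^2\le9\kappa/2$, which excludes $36\kappa<s\le1/16$. This interval is non-empty by the assumption on $\alpha$. Since $s$ grows from zero in steps of $1/N$, the whitening stops with $s\le36\kappa=216/\sqrt\alpha$. ∎

## 6. Conclusions

We have studied plantings in which the planted configuration violates some clauses and is repaired afterwards. There are four main results. (i) One reserve literal, placed on the largest variable of each clause, preserves the random ensemble and makes nearly satisfiable formulas of moderate degrees satisfiable w.h.p. (ii) Under the noisy XOR hypothesis, this gives pseudorandom satisfiable formulas for every $K\ge4$ and every constant density, with a solution whose whitening is trivial. (iii) Exact refutation of random $K$-SAT at constant density implies robust refutation of random $(K-1)$-SAT, by a randomized reduction. (iv) In 3-SAT at large density, a hidden solution always has a large core.

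These statements are asymptotic. For $K=4$ and $5$ the noise is so small that we make no claim about benchmarks of practical size. We have also not proved hardness of the 3-SAT region of [18]. Theorem 8 shows that a reduction from noisy XOR to dense satisfiable 3-SAT cannot pass through solutions with trivial whitening, and whether another route exists remains open.
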